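\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SHARP STEP-SIZE CONDITIONS FOR AN INERTIAL SHRINKING PROJECTION ALGORITHM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the step sizes may vanish in the inertial shrinking projection algorithm of Zhou, Tan and Li for split common fixed point problems in Banach spaces. Strong convergence is proved under divergent series conditions, and examples show that these conditions are sharp. In Hilbert spaces the threshold is $\sum\gamma_n^2=\infty$ for arbitrary bounded inertial parameters, and $\sum\gamma_n/\log(n+1)=\infty$ for nonincreasing step sizes and inertial parameters with infimum greater than $-1$. We also prove that the classical shrinking projection method converges to a fixed point of every nonexpansive mapping that has one if and only if $\sum(1-\alpha_n)=\infty$.
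\end{abstract}

\noindent\textbf{MSC.} 47H09, 47H10, 47J25, 65J15.

\section{Introduction}

The split feasibility problem of Censor and Elfving \cite{CE} describes inverse problems with constraints on both the unknown and the data. In 2009, Censor and Segal \cite{CS} replaced the constraint sets by fixed point sets. Given Banach spaces $E_1,E_2$, a bounded linear operator $A:E_1\to E_2$, and mappings $T:E_1\to E_1$ and $S:E_2\to E_2$, the split common fixed point problem asks for a point of
\[
\Gamma=\{x\in F(T): Ax\in F(S)\}.
\]

Many strongly convergent algorithms for this problem come from the shrinking projection method. In 2008, Takahashi, Takeuchi and Kubota \cite{TTK} considered a nonexpansive mapping $T$ on a closed convex subset $C_1$ of a Hilbert space, and the iteration
\begin{equation}\label{ttk}
\left\{
\begin{aligned}
&x_n=P_{C_n}x_0,\qquad y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
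&C_{n+1}=\{u\in C_n:\|y_n-u\|\le\|x_n-u\|\}.
\end{aligned}
\right.
\end{equation}
They proved strong convergence when $\sup\alpha_n<1$. In 2009, Kimura and Takahashi \cite{KT} extended the method to Banach spaces and weakened this condition to $\liminf\alpha_n<1$.

In 2020, following work of Ma et al.\ \cite{MWC} and the inertial technique of Alvarez and Attouch \cite{AA}, Zhou, Tan and Li \cite{ZTL} proposed Algorithm \eqref{alg} below, which has relaxation parameters $\alpha_n$, step sizes $\gamma_n$ and inertial parameters $\theta_n$. Their spaces are $p$-uniformly convex and uniformly smooth, $T$ is closed and left Bregman quasi-nonexpansive, and $S$ is firmly nonexpansive-like. Their main theorem asserts strong convergence to $\Pi_\Gamma x_0$ when $\alpha_n\in[a,b]\subset(0,1)$, $\{\theta_n\}$ is bounded, and $0<\gamma_n<(q/(C_q\|A\|^q))^{1/(q-1)}$. The proof, however, needs $\gamma_n$ to stay away from the ends of this interval, and some restriction from below is unavoidable. Indeed, if $E_1=E_2=\R$, $p=2$, $A=T=I$, $S=0$, $\theta_n=0$ and $x_0=x_1=1$, then $x_{n+1}=(1-\gamma_n/2)x_n$. For $\gamma_n=2^{-n}$ the limit is not the solution $0$.

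Later work treats demimetric and demigeneralized mappings \cite{TY}, and step sizes computed without $\|A\|$ \cite{UIK}. Recently, Uba \cite{Uba} allowed vanishing errors in an inertial shrinking method, again with $\sup\alpha_n<1$. For the Mann iteration, a divergent series condition has long been known to give weak convergence \cite{Reich}. We know of no corresponding result for shrinking projection methods.

In this paper we keep the algorithm of \cite{ZTL} and let both $1-\alpha_n$ and $\gamma_n$ tend to zero. Theorem \ref{main} applies in all the spaces of \cite{ZTL}, and only requires $E_2$ to be smooth. If $E_1$ is $r$-uniformly smooth, its conditions follow from
\[
\sum(1-\alpha_n)^{r/(r-1)}=\infty,\qquad \sum\gamma_n^{r/(r-1)}=\infty .
\]
For this class of spaces, the second condition is exactly what has to be added to the theorem of \cite{ZTL} to make it true. Theorem \ref{refined} allows smaller steps when the inertia is restricted, with a logarithmic threshold in Hilbert spaces. Section 4 shows that the logarithm disappears when only one Lipschitz mapping is present, and gives the exact condition for \eqref{ttk}. The examples proving sharpness are in Section 5.

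\section{Preliminaries}

All spaces are real. We fix $2\le p<\infty$ and put $q=p/(p-1)$. For $r>1$ we write $r'=r/(r-1)$. A Banach space $E$ is $p$-uniformly convex if its modulus of convexity is bounded below by a positive multiple of $t^p$. It is $r$-uniformly smooth, $1<r\le2$, if its modulus of smoothness is bounded above by a multiple of $t^r$.

On a smooth space, the duality mapping $J=J_E^p$ is the G\^ateaux derivative of $\|\cdot\|^p/p$. Thus $\ip{Jx}{x}=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The Bregman distance
\[
\Delta(x,y)=\tfrac1q\|x\|^p-\ip{Jx}{y}+\tfrac1p\|y\|^p
\]
satisfies $0\le\Delta(x,y)\le\ip{Jx-Jy}{x-y}$ and
\begin{equation}\label{three}
\Delta(x,u)=\Delta(x,y)+\Delta(y,u)+\ip{Jx-Jy}{y-u}.
\end{equation}
In particular, if $Jv=Jx+\lambda h$, then
\begin{equation}\label{cut}
\Delta(x,u)-\Delta(v,u)=\lambda\ip{h}{u-x}-\Delta(v,x).
\end{equation}

\begin{definition}
A mapping $T:E\to E$ is called
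\begin{enumerate}[(I)]
\item left Bregman quasi-nonexpansive if $F(T)\ne\emptyset$ and $\Delta(Tx,u)\le\Delta(x,u)$ for $x\in E$, $u\in F(T)$;
\item firmly nonexpansive-like if $\ip{J(x-Tx)-J(y-Ty)}{Tx-Ty}\ge0$ for $x,y\in E$;
\item closed if its graph is norm closed.
\end{enumerate}
\end{definition}

\begin{lemma}[\cite{SKHK,Xu,XR}]\label{known}
If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets. If $E$ is $r$-uniformly smooth, then $J$ is $(r-1)$-H\"older continuous on bounded sets. If $E$ is $p$-uniformly convex and uniformly smooth, then $J$ is a bijection onto $E^*$, and there are $\tau,C_q>0$ with
\begin{equation}\label{power}
\tau\|x-y\|^p\le\Delta(x,y)\le\frac{C_q}{q}\|Jx-Jy\|^q .
\end{equation}
In this case $\Delta(x,\cdot)$ has a unique minimizer $\Pi_Cx$ on every nonempty closed convex set $C$, and
\begin{equation}\label{proj}
\Delta(\Pi_Cx,u)\le\Delta(x,u)-\Delta(x,\Pi_Cx),\qquad u\in C.
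\end{equation}
\end{lemma}

The upper bound in \eqref{power} is Xu's inequality in $E^*$, so $C_q$ is the constant used in \cite{ZTL}. Note also that $\Delta(J^{-1}h,u)$ is a convex function of $h\in E^*$. Our step-size conditions involve the nondecreasing function
\[
\nu_E(t)=\inf\{\Delta(x,y):\|x\|,\|y\|\le1,\ \|Jx-Jy\|\ge t\},\qquad \inf\emptyset=+\infty .
\]
By homogeneity,
\begin{equation}\label{nu}
\Delta(x,y)\ge R^p\nu_E\big(R^{1-p}\|Jx-Jy\|\big),\qquad \|x\|,\|y\|\le R .
\end{equation}

\begin{lemma}\label{modulus}
If $E$ is uniformly smooth, then $\nu_E(t)>0$ for $t>0$. If $E$ is $r$-uniformly smooth, then $\nu_E(t)\ge ct^{r'}$ for some $c>0$.
\end{lemma}
\begin{proof}
Let $\varpi$ be the modulus of continuity of $J$ on the ball of radius $2$. By \eqref{three}, $\Delta(x,y)\ge\ip{Jx-Jy}{h}-\Delta(y,y+h)$. Taking the supremum over $\|h\|=\eta\le1$ gives $\nu_E(t)\ge\eta(t-\varpi(\eta))$, which proves the first claim. If $\varpi(\eta)\le L\eta^{r-1}$ with $L\ge1$, and $t\le2$, take $\eta=(t/2L)^{1/(r-1)}$.
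\end{proof}

\begin{lemma}\label{firm}
Let $S$ be a firmly nonexpansive-like mapping on a smooth space $E$, and let $u\in F(S)$.
\begin{enumerate}[(I)]
\item $\|x-Sx\|^p\le\ip{J(x-Sx)}{x-u}$. In particular, $\|x-Sx\|\le\|x-u\|$.
\item If $x_n\to x$ and $x_n-Sx_n\to0$, then $Sx=x$.
\item If $E$ is $s$-uniformly smooth, then $J(I-S)$ is $(s-1)$-H\"older continuous on bounded sets.
\end{enumerate}
\end{lemma}
\begin{proof}
For (I), apply the definition to $x$ and $u$. For (II), apply it to $x_n$ and $x$; in the limit, $-\|x-Sx\|^p\ge0$. For (III), put $G=J(I-S)$. On a bounded set, (I), \eqref{nu} and Lemma \ref{modulus} give
\[
c\|Gx-Gy\|^{s'}\le\ip{Gx-Gy}{(x-Sx)-(y-Sy)}\le\|Gx-Gy\|\,\|x-y\|.\qedhere
\]
\end{proof}

The next lemma is a discrete form of Young's estimate \cite{Young}, with his proof. For $0<\kappa\le1$, put $W(N)=N^{1-\kappa}$ if $\kappa<1$, and $W(N)=1+\log N$ if $\kappa=1$.

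\begin{lemma}\label{young}
Let $u_j\in E$, $h_j\in E^*$, and let $\{d_j\}$ be nondecreasing. Suppose that $\|h_j-h_i\|\,\|u_k-u_j\|\le L(d_k-d_i)^\kappa$ for $i<j<k$. Then, for $n<m$,
\[
\Big|\sum_{j=n}^{m-1}\ip{h_j}{u_j-u_{j+1}}-\ip{h_n}{u_n-u_m}\Big|\le c_\kappa L(d_m-d_n)^\kappa W(m-n).
\]
\end{lemma}
\begin{proof}
A partition of $[n,m]$ with $l$ interior points has an interior point $j$ whose neighbours $i<k$ satisfy $d_k-d_i\le2(d_m-d_n)/l$. Deleting $j$ changes the associated sum by $\ip{h_j-h_i}{u_j-u_k}$, hence by at most $L(2(d_m-d_n)/l)^\kappa$. Delete all the interior points in turn and sum over $l$.
\end{proof}

\section{Main Results}

Our standing assumptions are the following.
\begin{enumerate}[(1)]
\item $E_1$ is $p$-uniformly convex and uniformly smooth, and $E_2$ is a smooth Banach space.
\item $A:E_1\to E_2$ is a nonzero bounded linear operator.
\item $T:E_1\to E_1$ is closed and left Bregman quasi-nonexpansive.
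\item $S:E_2\to E_2$ is firmly nonexpansive-like, and $\Gamma\ne\emptyset$.
\item $0\le\alpha_n<1$, $0<\gamma_n\le(q/(C_q\|A\|^q))^{1/(q-1)}$, and $\{\theta_n\}$ is bounded.
\end{enumerate}
We write $\beta_n=1-\alpha_n$, $\nu=\nu_{E_1}$ and $g(x)=A^*J(I-S)Ax$. In this section, $L$ denotes constants that do not depend on the indices.

\medskip\noindent\textbf{Algorithm} \cite{ZTL}.\quad Choose $x_0,x_1\in C_1=E_1$ and, for $n\ge1$, compute
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&w_n=J^{-1}\big(Jx_n+\theta_nJ(x_n-x_{n-1})\big),\\
&z_n=J^{-1}\big(Jw_n-\gamma_ng(w_n)\big),\\
&y_n=J^{-1}\big(\alpha_nJz_n+(1-\alpha_n)JTz_n\big),\\
&C_{n+1}=\{u\in C_n:\Delta(y_n,u)\le\Delta(z_n,u)\le\Delta(w_n,u)\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}
\right.
\end{equation}

The first lemma collects standard estimates; compare \cite{BCW,ZTL}.

\begin{lemma}\label{basic}
Algorithm \eqref{alg} is well defined and $\Gamma\subset C_n$ for all $n$. The numbers $d_n=\Delta(x_0,x_n)$ are bounded, and
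\begin{gather}
\tau\|x_m-x_n\|^p\le\Delta(x_n,x_m)\le d_m-d_n,\qquad 2\le n\le m,\label{var}\\
\|w_n-x_n\|\le L|\theta_n|^{q-1}\|x_n-x_{n-1}\|,\qquad \sum\Delta(w_n,x_{n+1})<\infty.\label{inertia}
\end{gather}
The sequences $\{x_n\},\{w_n\},\{z_n\},\{y_n\}$ converge strongly to one point $z$. If $z\in\Gamma$, then $z=\Pi_\Gamma x_0$.
\end{lemma}
\begin{proof}
By \eqref{cut}, each $C_n$ is closed and convex. Let $u\in\Gamma$. From \eqref{power}, condition (5) and Lemma \ref{firm}(I),
\[
\Delta(z_n,w_n)\le\frac{C_q}{q}\gamma_n^q\|A\|^q\|(I-S)Aw_n\|^p\le\gamma_n\ip{g(w_n)}{w_n-u}.
\]
So $\Delta(z_n,u)\le\Delta(w_n,u)$ by \eqref{cut}. Convexity gives $\Delta(y_n,u)\le\alpha_n\Delta(z_n,u)+\beta_n\Delta(Tz_n,u)\le\Delta(z_n,u)$. Hence $\Gamma\subset C_n$ by induction. Now \eqref{proj} yields \eqref{var} and
\[
d_n+\Delta(x_n,u)\le\Delta(x_0,u),\qquad n\ge2 .
\]
Thus $\{d_n\}$ converges, and $\{x_n\}$ is a Cauchy sequence with some limit $z$. Letting $n\to\infty$ in the last inequality proves the final assertion.

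By \eqref{power}, $\tau\|w_n-x_n\|^p\le\Delta(w_n,x_n)\le L|\theta_n|^q\|x_n-x_{n-1}\|^p$. For $n\ge3$, \eqref{three} and \eqref{var} then give
\[
\Delta(w_n,x_{n+1})\le\Delta(w_n,x_n)+\Delta(x_n,x_{n+1})+|\theta_n|\,\|x_n-x_{n-1}\|^{p-1}\|x_{n+1}-x_n\|\le L(d_{n+1}-d_{n-1}).
\]
This proves \eqref{inertia}. Since $x_{n+1}\in C_{n+1}$,
\begin{equation}\label{chain}
\Delta(y_n,x_{n+1})\le\Delta(z_n,x_{n+1})\le\Delta(w_n,x_{n+1}),
\end{equation}
and therefore $w_n,z_n,y_n\to z$.
\end{proof}

\begin{theorem}\label{main}
Assume (1)--(5), and suppose that
\begin{equation}\label{cond}
\sum\nu\big(c(1-\alpha_n)\big)=\infty\quad\text{and}\quad\sum\nu(c\gamma_n)=\infty\qquad\text{for every }c>0 .
\end{equation}
Then $\{x_n\}$ converges strongly to $\Pi_\Gamma x_0$. If $E_1$ is $r$-uniformly smooth, it suffices that $\sum(1-\alpha_n)^{r'}=\sum\gamma_n^{r'}=\infty$.
\end{theorem}
\begin{proof}
Let $R>0$ bound the four sequences in Lemma \ref{basic}. One of $Jw_n$ and $Jz_n$ is at distance at least $\gamma_n\|g(w_n)\|/2$ from $Jx_{n+1}$. Likewise, one of $Jz_n$ and $Jy_n$ is at distance at least $\beta_n\|JTz_n-Jz_n\|/2$ from $Jx_{n+1}$. By \eqref{nu}, \eqref{chain} and \eqref{inertia},
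\begin{equation}\label{sums}
\sum\nu\Big(\frac{\gamma_n\|g(w_n)\|}{2R^{p-1}}\Big)<\infty,\qquad
\sum\nu\Big(\frac{\beta_n\|JTz_n-Jz_n\|}{2R^{p-1}}\Big)<\infty .
\end{equation}
The first condition in \eqref{cond} now forces $\liminf\|JTz_n-Jz_n\|=0$. By \eqref{power}, $Tz_n\to z$ along a subsequence, so $Tz=z$ because $T$ is closed.

The second condition forces $\liminf\|g(w_n)\|=0$. For $u\in\Gamma$, Lemma \ref{firm}(I) gives $\|(I-S)Aw_n\|^p\le\|g(w_n)\|\,\|w_n-u\|$, so $Az\in F(S)$ by Lemma \ref{firm}(II). Hence $z=\Pi_\Gamma x_0$. The last assertion follows from Lemma \ref{modulus}.
\end{proof}

This proof estimates each step separately. When $E_2$ is smoother, nearby half-spaces have almost parallel normals and their effects accumulate, which permits smaller steps. For $1<r,s\le2$, consider the condition
\begin{equation}\label{crit}
\left\{
\begin{aligned}
&\sum\gamma_n^{\sigma}=\infty,\quad\text{where }\sigma=\frac{\min\{r,p/s\}}{r-1},&&\text{if }s<p,\\
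&\sum\frac{\gamma_n^{1/(r-1)}}{\log(n+1)}=\infty,&&\text{if }s=p=2 .
\end{aligned}
\right.
\end{equation}

\begin{theorem}\label{refined}
Assume (1)--(5). Let $E_1$ be $r$-uniformly smooth and $E_2$ be $s$-uniformly smooth. Suppose that $\sum(1-\alpha_n)^{r'}=\infty$ and that \eqref{crit} holds, with $\{\gamma_n\}$ nonincreasing if $s<p$. Suppose also that
\begin{enumerate}[(a)]
\item $\sum|\theta_n|^{q-1}\|x_n-x_{n-1}\|<\infty$, or
\item $E_1$ is a Hilbert space, $p=2$ and $\inf\theta_n>-1$.
\end{enumerate}
Then $\{x_n\}$ converges strongly to $\Pi_\Gamma x_0$.
\end{theorem}
\begin{proof}
As in Theorem \ref{main}, we have $Tz=z$, and it suffices to show that $\liminf\|g(w_n)\|=0$. Suppose the contrary. Then $\sum\gamma_n^{r'}<\infty$ by \eqref{sums}. Moreover, by \eqref{nu} and Lemma \ref{modulus}, there is $c>0$ such that
\begin{equation}\label{depth}
b_n:=\Delta(z_n,w_n)/\gamma_n\ge c\gamma_n^{r'-1}\qquad\text{for large }n .
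\end{equation}

Put $\kappa=s/p$ and $F_j=\ip{g(x_j)}{x_j-x_{j+1}}$. On bounded sets, $g$ is bounded and $(s-1)$-H\"older continuous by Lemma \ref{firm}. In view of \eqref{var}, Lemma \ref{young} applies to $u_j=x_j$ and $h_j=g(x_j)$. For $m>n\ge3$ we have $x_m\in C_{n+1}$, so $b_n\le\ip{g(w_n)}{w_n-x_m}$ by \eqref{cut}. By \eqref{var} and \eqref{inertia}, replacing $g(w_n)$ with $g(x_n)$ costs at most $L(d_m-d_{n-1})^\kappa$. Therefore
\begin{equation}\label{key}
b_n\le\ip{g(x_n)}{w_n-x_n}+\sum_{j=n}^{m-1}F_j+Le(n,m),\qquad e(n,m):=(d_m-d_{n-1})^\kappa W(m-n).
\end{equation}
Fix $3\le M<N$ and put $\Omega=1+e(M,N)$. By Lemma \ref{young}, $|\sum_{j=M}^{N-1}F_j|\le L\Omega$. The sum of $e(n,m)$ over any disjoint intervals $[n,m)\subset[M,N)$ is at most $2\Omega$. This follows from H\"older's inequality if $\kappa<1$, and from the monotonicity of $W$ if $\kappa=1$. We claim that
\begin{equation}\label{block}
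\sum_{n=M}^{N-1}b_n\le L\Omega .
\end{equation}

In case (a), $\sum\|w_n-x_n\|<\infty$ by \eqref{inertia}, so it is enough to sum \eqref{key} with $m=n+1$.

In case (b), $w_n-x_n=\theta_n(x_n-x_{n-1})$. Replacing $g(x_n)$ with $g(x_{n-1})$ in the first term of \eqref{key}, we get
\begin{equation}\label{keyb}
0\le b_n\le-\theta_nF_{n-1}+\sum_{j=n}^{m-1}F_j+Le(n,m).
\end{equation}
Let $P$ and $Q$ be the sums of the positive and negative parts of $F_j$ over $[M,N)$, so that $|P-Q|\le L\Omega$. Choose $\eta\in[0,1)$ with $\theta_n\ge-\eta$ for all $n$. Apply \eqref{keyb} to each maximal interval $[n,m)\subset[M,N)$ on which $F_j<0$. If $n>M$, then $F_{n-1}\ge0$, so $-\theta_nF_{n-1}\le\eta F_{n-1}$. If $n=M$, this term is bounded by a constant. Summing gives $Q\le\eta P+L\Omega$, and hence $P+Q\le L\Omega$. Now \eqref{block} follows by summing \eqref{keyb} with $m=n+1$.

If $\kappa<1$, take $M=2^j$, $N=2M$ and $\omega_j=d_N-d_{M-1}$. Then $\sum\omega_j<\infty$. For large $j$, \eqref{depth}, \eqref{block} and monotonicity give
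\[
2^j\gamma_{2^{j+1}}^{(r'-1)/\kappa}\le L\big(2^{-j(1/\kappa-1)}+\omega_j\big).
\]
Thus $\sum\gamma_n^{(r'-1)/\kappa}<\infty$ by the condensation test. Since $\sigma=\min\{r',(r'-1)/\kappa\}$, this contradicts \eqref{crit}.

If $\kappa=1$, take $M=2^{2^j}$, $N=M^2$ and $\omega_j=d_N-d_{M-1}$. Dividing \eqref{block} by $\log M$ gives
\[
\sum_{n=M}^{N-1}\frac{b_n}{\log(n+1)}\le L(2^{-j}+\omega_j).
\]
The right-hand side is summable in $j$, which again contradicts \eqref{crit}.
\end{proof}

Condition (a) is a safeguard of the kind used in \cite{AA}. It can be enforced during the computation, and it holds when $\theta_n\equiv0$.

We say that the algorithm \emph{fails} if (1)--(5) hold but $\lim x_n\notin\Gamma$. The following converse is proved in Section 5.

\begin{theorem}\label{sharp}
Let $1<r,s\le2\le p$, let $\{\alpha_n\}\subset[0,1)$, and let $\{\gamma_n\}$ be positive and bounded.
\begin{enumerate}[(I)]
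\item If $\sum(1-\alpha_n)^2<\infty$, the algorithm fails for some problem with $E_1=E_2=\ell_2$ and $\theta_n\equiv0$.
\item Suppose that $\sup\alpha_n<1$ and that \eqref{crit} does not hold, with $\{\gamma_n\}$ nonincreasing if $s=p=2$. Then the algorithm fails for some problem with $E_1$ $r$-uniformly smooth, $E_2$ $s$-uniformly smooth and $\theta_n\equiv0$.
\item If $\sup\alpha_n<1$ and $\sum\gamma_n^{r'}<\infty$, the algorithm fails for some problem with $E_1$ $r$-uniformly smooth and some bounded $\{\theta_n\}$.
\end{enumerate}
In all cases $T$ is continuous, $S$ is affine, $E_2$ is $p$-uniformly convex and uniformly smooth, and the upper bound on $\gamma_n$ in (5) is strict. The spaces are Hilbert spaces if $p=r=s=2$.
\end{theorem}

\begin{remark}
Condition \eqref{cond} holds whenever $\liminf\alpha_n<1$ and $\limsup\gamma_n>0$. So Theorem \ref{main} contains the main theorem of \cite{ZTL} in the form supported by its proof, and its condition on $\alpha_n$ is weaker than that of \cite{KT}. By Theorem \ref{sharp}(III), the statement of \cite{ZTL} holds for all $r$-uniformly smooth $E_1$ if and only if $\sum\gamma_n^{r'}=\infty$. For nonincreasing steps and $\sup\alpha_n<1$, condition \eqref{crit} is necessary and sufficient in Theorem \ref{refined}, for all $p,r,s$. We prove the optimality of the condition on $\alpha_n$ only for $r=2$.
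\end{remark}

In Hilbert spaces with $p=2$, we have $J=I$ and $C_q=1$, and the results take the following form.

\begin{corollary}\label{hilbert}
Let $E_1,E_2$ be Hilbert spaces, $A\ne0$ be bounded and linear, $T$ be closed and quasi-nonexpansive, $S$ be firmly nonexpansive, and $\Gamma\ne\emptyset$. Let $0<\gamma_n\le2/\|A\|^2$, let $\{\theta_n\}$ be bounded, and let $\{\alpha_n\}\subset[0,1)$ satisfy $\sum(1-\alpha_n)^2=\infty$. Then $x_n\to P_\Gamma x_0$ if
\[
\sum\gamma_n^2=\infty,\qquad\text{or if}\qquad \inf\theta_n>-1\ \text{ and }\ \sum\frac{\gamma_n}{\log(n+1)}=\infty .
\]
All three series conditions are sharp in the sense of Theorem \ref{sharp}.
\end{corollary}

For instance, $\alpha_n=1-n^{-1/2}$ and $\gamma_n=1/(n\|A\|^2)$ work with any bounded nonnegative inertia. Steps of order $1/(n\log^\varepsilon(n+1))$, $\varepsilon>0$, can fail even without inertia.

\section{Applications}

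\subsection{Fixed point problems for one mapping}

When a single Lipschitz mapping produces all the half-spaces, the logarithm in Lemma \ref{young} can be avoided. The reason is that the iterates are projections onto these same half-spaces.

\begin{lemma}\label{one}
Let $C_1$ be a closed convex subset of a Hilbert space, and let
\[
x_n=P_{C_n}x_0,\qquad C_{n+1}=\{u\in C_n:\ip{h_n}{u-x_n}\ge\lambda_n\},\qquad\lambda_n>0 .
\]
If $\bigcap C_n\ne\emptyset$ and $\|h_n-h_m\|\le L\|x_n-x_m\|$ for all $n,m\ge1$, then $\sum\lambda_n<\infty$.
\end{lemma}
\begin{proof}
After a translation and a common scaling of the $h_n$ and $\lambda_n$, we may assume that $x_0=0$ and $L=10^{-3}$. For $k\le n$ put
\[
\omega(k,n)=\|x_n\|^2-\|x_k\|^2,\qquad V(k,n)=\omega(k,n)+\ip{h_k}{x_n-x_k}.
\]
If $k<n$, then $\|x_n-x_k\|^2\le\omega(k,n)\le V(k,n)-\lambda_k$. For $k\le n\le m$ it follows that
\begin{equation}\label{add}
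V(k,n)+V(n,m)=V(k,m)+\ip{h_n-h_k}{x_m-x_n}\le(1+L)V(k,m).
\end{equation}
Since $\{x_n\}$ is bounded, it suffices to prove
\begin{equation}\label{ind}
\sum_{n=a}^{c-1}\lambda_n\le16V(a,c),\qquad 1\le a\le c .
\end{equation}
We use induction on $c-a$. The case $c=a$ is trivial, so let $c>a$.

\emph{Step 1: a partition.} Put $n_0=a$, $n_1=a+1$ and $R_0=0$. Once $n_i$ is defined, write
\[
D_i=x_{n_i}-x_{n_{i-1}},\quad \omega_i=\omega(n_{i-1},n_i),\quad V_i=V(n_{i-1},n_i),\quad R_i=\max\{\|D_i\|,R_{i-1}/8\}.
\]
Let $n_{i+1}$ be the first $n\in(n_i,c]$ with $\|x_n-x_{n_i}\|\ge R_i/8$ or $V(n_i,n)\ge V_i/8$. If there is none, stop and put $l=i$. Then $V(n_i,n_{i+1}-1)<V_i/8$ for $1\le i<l$, and $V(n_l,c)<V_l/8$. The induction hypothesis applies to these intervals. Also $\lambda_{n_i-1}\le2V_i$ by \eqref{add}. Hence $\sum_{n=a}^{c-1}\lambda_n\le4\sum_{i=1}^lV_i$, and it remains to show that $\sum V_i\le4V(a,c)$.

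\emph{Step 2: adjacent intervals.} Fix $1\le i<l$ and put
\[
P=2\ip{x_{n_i}}{D_i}=\omega_i+\|D_i\|^2>0,\qquad Q=2\ip{x_{n_i}}{D_{i+1}}=\omega_{i+1}-\|D_{i+1}\|^2\ge0 .
\]
There is $j\in[n_{i-1},n_i)$ with $P\ip{h_j}{D_{i+1}}\le Q\ip{h_j}{D_i}$. Otherwise, for some $Q'>Q$, the vector $v=PD_{i+1}-Q'D_i$ would satisfy $\ip{h_j}{v}>0$ for all these $j$. For small $t>0$, the point $x_{n_i}+tv$ is a convex combination of three points of $C_{n_{i-1}}$, so it would belong to $C_{n_i}$. As $\ip{x_{n_i}}{v}=P(Q-Q')/2<0$, this contradicts the minimality of $\|x_{n_i}\|$.

For this $j$, we have $\|x_j-x_{n_{i-1}}\|\le R_i$ and $\|x_j-x_{n_i}\|\le2R_i\le16R_{i+1}$. Therefore
\[
P\,(V_{i+1}-\omega_{i+1}-16LR_{i+1}^2)\le Q\,(V_i-\omega_i+LR_i^2).
\]
Put $k_i=\omega_i/V_i$, $u_i=\|D_i\|^2/V_i$ and $v_i=R_i^2/V_i$, so that $0\le u_i\le k_i\le1$. Dividing by $V_iV_{i+1}$ and expanding, we obtain
\begin{equation}\label{ratio}
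k_{i+1}-k_i\ge u_i(1-k_{i+1})+u_{i+1}(1-k_i)-Lv_i-32Lv_{i+1}.
\end{equation}

\emph{Step 3: summation.} We have $v_1=u_1$, and the stopping rule gives $v_{i+1}\le\max\{u_{i+1},v_i/8\}$. Thus $v_i\le1$, and $v_i+\dots+v_j\le2(1+U)$ with $U=u_i+\dots+u_j$. By \eqref{ratio}, always $k_{i+1}\ge k_i-0.033$. If $i<j$ and $k_i,\dots,k_j\le3/4$, summing \eqref{ratio} gives
\begin{equation}\label{run}
k_j-k_i\ge U/4-66L(1+U)\ge U/6-0.066 .
\end{equation}
Let $m\ge0$ be maximal with $k_1,\dots,k_m\le3/4$. For $i>m$, the last two estimates show that $k_i\ge3/4-0.099>1/2$. Hence $\sum_{i>m}V_i\le2\omega(a,c)\le2V(a,c)$. Also $u_1+\dots+u_m\le5$, by \eqref{run} if $m\ge2$ and trivially otherwise. The Cauchy--Schwarz inequality and \eqref{add} now give
\[
\sum_{i\le m}V_i\le V(a,n_m)+L\Big(\sum_{i\le m}\|D_i\|\Big)^2\le(1+L)V(a,c)+5L\sum_{i\le m}V_i .
\]
So $\sum_{i\le m}V_i\le2V(a,c)$, and \eqref{ind} follows.
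\end{proof}

\begin{theorem}\label{single}
Let $\{\alpha_n\}\subset[0,1)$. If $\sum(1-\alpha_n)=\infty$, then \eqref{ttk} converges strongly to $P_{F(T)}x_0$ for every Lipschitz quasi-nonexpansive mapping $T$ on a closed convex subset of a Hilbert space. If $\sum(1-\alpha_n)<\infty$, this conclusion is false for a nonexpansive mapping on $\R$.
\end{theorem}
\begin{proof}
As in Lemma \ref{basic}, $F(T)\subset C_n$ and $x_n\to z$, and it suffices to show that $Tz=z$. If some $x_n$ with $n\ge1$ is a fixed point, the sequence is constant from then on. Otherwise Lemma \ref{one} applies with $h_n=Tx_n-x_n$ and $\lambda_n=\beta_n\|h_n\|^2/2$. Thus $\sum\beta_n\|Tx_n-x_n\|^2<\infty$, which gives $Tz=z$.

Conversely, for $T\equiv1$ on $\R$ and $x_0=0$, we have $1-x_{n+1}=(1-\beta_n/2)(1-x_n)$. The limit is less than $1$ if $\sum\beta_n<\infty$.
\end{proof}

\subsection{Split variational inclusion problems}

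Let $E_1,E_2$ be Hilbert spaces, $p=2$, and let $B$ be a maximal monotone operator on $E_2$. For $\mu>0$, the resolvent $S=(I+\mu B)^{-1}$ is firmly nonexpansive and $F(S)=B^{-1}(0)$. So Corollary \ref{hilbert} applies to the problem of finding $x\in F(T)$ with $0\in B(Ax)$. Without the fixed point constraint, a weaker condition is enough.

\begin{theorem}
In this setting, let $T=I$, $\theta_n\equiv0$, $\Gamma\ne\emptyset$ and $0<\gamma_n\le2/\|A\|^2$. If $\sum\gamma_n=\infty$, then Algorithm \eqref{alg} converges strongly to $P_\Gamma x_0$.
\end{theorem}
\begin{proof}
If $g(x_n)=0$ for some $n\ge2$, then $x_n\in\Gamma$ and the sequence is constant from then on. Otherwise apply Lemma \ref{one} from $n=2$ on, with $h_n=-g(x_n)$ and $\lambda_n=\gamma_n\|h_n\|^2/2$. It gives $\liminf\|g(x_n)\|=0$, and we conclude as in Theorem \ref{main}.
\end{proof}

\section{Examples}

In this section we prove Theorem \ref{sharp}. We use two standard facts (see \cite{Figiel}). The space $\ell_a$, $1<a<\infty$, is $\max\{a,2\}$-uniformly convex and $\min\{a,2\}$-uniformly smooth. If $X$ and $Y$ are $p$-uniformly convex and $r$-uniformly smooth, then so is their $\ell_a$-sum $X\oplus_aY$ for $r\le a\le p$. In every example $\|A\|$ can be made arbitrarily small, so the bound in (5) holds strictly.

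\begin{lemma}\label{ext}
Let $E$ be $p$-uniformly convex and uniformly smooth. Let $P,K\subset E$ be nonempty and compact, with $K$ convex. Let $T_0:P\to E$ be continuous, equal to the identity on $P\cap K$, and such that $\Delta(T_0x,u)<\Delta(x,u)$ for $x\in P\setminus K$, $u\in K$. Then $T_0$ extends to a continuous left Bregman quasi-nonexpansive mapping $T:E\to E$ with $F(T)=K$.
\end{lemma}
\begin{proof}
By Dugundji's theorem \cite{Dug}, a continuous $E$-valued mapping on a closed subset of $E$ extends continuously to $E$. So there is a continuous $T_1$ equal to $T_0$ on $P$ and to the identity on $K$. The set $U=\{x:\Delta(T_1x,u)<\Delta(x,u)\text{ for all }u\in K\}$ is open and contains $P\setminus K$. Choose a continuous $\chi:E\setminus K\to[0,1]$ equal to $1$ on $P\setminus K$ and to $0$ outside $U$. Put $\chi=0$ on $K$ and
\[
Tx=J^{-1}\big(\chi(x)JT_1x+(1-\chi(x))J\Pi_Kx\big).
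\]
This mapping is continuous, because $T_1$ and $\Pi_K$ are continuous and agree on $K$. Convexity and \eqref{proj} give $\Delta(Tx,u)<\Delta(x,u)$ for $x\notin K$, $u\in K$.
\end{proof}

\begin{example}[Proof of Theorem \ref{sharp}(I)]
Let $\sum\beta_n^2<\infty$, $E_1=E_2=\ell_2$ with unit vectors $e_n$, $S=I$, $\theta_n\equiv0$ and $x_0=0$. Let $A$ be a small multiple of $I$. Since $\|\cdot\|^q$ has bounded second derivative on annuli, there is $L$ with
\[
\Delta(J^{-1}(Jx+th),x)\le Lt^2\qquad\text{for }1\le\|x\|\le3,\ \|h\|\le4,\ 0\le t\le1/8 .
\]
Choose $\varepsilon_n\in[\sqrt{\beta_n},1]$ with $\varepsilon_n\to0$ and $\sum(\beta_n/\varepsilon_n)^2<\infty$. Then choose $0<c\le1/8$ with $Lc<1$ and $\sum(Lc\beta_n/\varepsilon_n)^2\le1$. Define recursively
\[
x_1=h_1=e_1,\quad x_2=(1+\lambda_1)e_1,\qquad h_n=x_n+\varepsilon_ne_n,\quad x_{n+1}=x_n+\frac{\lambda_n}{\varepsilon_n}e_n\quad(n\ge2),
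\]
where $\lambda_n=\Delta(J^{-1}(Jx_n+c\beta_nh_n),x_n)/(c\beta_n)\in(0,Lc\beta_n]$. Then $1\le\|x_n\|^2\le5$, the $x_n$ are distinct, and $x_n$ and $h_n$ have a common limit $z$. Moreover, $\ip{h_n}{x_m-x_n}=\lambda_n$ for $m>n$.

Put $T_0x_n=J^{-1}(Jx_n+ch_n)$ and $T_0z=J^{-1}(Jz+cz)$. Since $\ip{h_n}{2z-x_n}=\|x_n\|^2+2\lambda_n\ge1$, \eqref{cut} gives $\Delta(x,2z)-\Delta(T_0x,2z)\ge c-Lc^2>0$ at all these points. Lemma \ref{ext} provides $T$ with $F(T)=\{2z\}$.

By \eqref{cut}, the constraint added at $x_n$ is $\ip{h_n}{u-x_n}\ge\lambda_n$. Clearly $x_2$ is the point of least norm in $C_2$. Suppose that $x_n$ has least norm in $C_n$, where $n\ge2$. Then $x_{n+1}\in C_{n+1}$, and every $u\in C_{n+1}$ satisfies $\ip{x_n}{u-x_{n+1}}\ge0$ and $\ip{h_n}{u-x_{n+1}}\ge0$. Since $\lambda_n\le\varepsilon_n^2$, the point $x_{n+1}$ is a convex combination of $x_n$ and $h_n$, so it has least norm in $C_{n+1}$. Thus the algorithm generates $\{x_n\}$, whose limit $z$ is not in $\Gamma=\{2z\}$.
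\end{example}

In the remaining examples, the half-spaces coming from $T$ lead the iterates along a prescribed path which already satisfies the constraints coming from $S$.

\begin{lemma}\label{steer}
Let $X$ be $p$-uniformly convex and uniformly smooth, $A_0:X\to E_2$ be bounded and linear, and $S$ be firmly nonexpansive-like with $A_0\xi^*\in F(S)$ for some $\xi^*$. Let $\sup\alpha_n<1$, and let $\xi_n\to\xi$ in $X$ with $A_0\xi\notin F(S)$. Put $\eta_1=\xi_1$ and
\[
\eta_n=\xi_n+\theta_n(\xi_n-\xi_{n-1})\quad(n\ge2),\qquad \zeta_n=J^{-1}\big(J\eta_n-\gamma_nA_0^*J(I-S)A_0\eta_n\big).
\]
Suppose that either $\theta_n\equiv0$, or else $X=\R$, $p=2$, $\theta_1=0$, $\theta_n\in[-2,1/2]$ and the $\zeta_n$ are distinct. Suppose that, for some summable $\delta_n\ge0$ and all $m>n$,
\begin{enumerate}[(a)]
\item $\Delta(\zeta_n,\xi_m)\le\Delta(\eta_n,\xi_m)$;
\item $\ip{J\xi_n}{\xi_n-\xi_m}\le\delta_n+\dots+\delta_{m-1}$;
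\item $\omega_n:=\ip{J\xi_{n+1}}{\xi_{n+1}-\zeta_n}\ge0$.
\end{enumerate}
Let $E_1=\R\oplus_pX$ and $A(t,u)=A_0u$. Then, after $S$ is replaced with $cS(\cdot/c)$ for some $c>0$, there are $x_0,x_1$ and a continuous left Bregman quasi-nonexpansive $T$ such that $\Gamma\ne\emptyset$ and \eqref{alg} converges to a point outside $\Gamma$.
\end{lemma}
\begin{proof}
Letting $m\to\infty$ in (a) shows that $\zeta_n\to\xi$, so $\omega_n\to0$. Put $\beta=\inf\beta_n>0$, and fix $0<\varepsilon\le1/4$, small in terms of $p$, $C_q$ and $\beta$. Multiplying all the points by $c$ and replacing $S$ with $cS(\cdot/c)$ preserves the hypotheses, with $\delta_n$ and $\omega_n$ multiplied by $c^p$. So we may assume that $\|\xi_n\|,\|\xi^*\|\le1$ and $4\sum\delta_n+\sup\omega_n\le\varepsilon2^{-p}$.

Split the positive integers into consecutive blocks of lengths $N_1<N_2<\cdots$. Put $\delta_k'=2^{-j}/N_j$ on the $j$th block, and
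\[
D_n=\sum_{k\le n}(3/4)^{n-k}(\delta_k+\delta_k'),\qquad R_n=\sum_{k>n}D_k .
\]
Then $D_n>\delta_n$, $D_{n+1}\ge3D_n/4$, $\sum D_n\le5$, and $R_n\ge2^{-j}$ on the $j$th block. The $\delta_k'$ contribute at most $4/N_1$ to $D_n$ on the first block, and at most $4/N_j+4(3/4)^{N_j}$ on block $j+1$. The contribution of the $\delta_k$ tends to zero. Hence, if the $N_j$ are large and increase fast enough, $D_n+\omega_n\le\varepsilon2^{-j(p-1)}$ on the $j$th block. Thus
\begin{equation}\label{tail}
D_n+\omega_n\le\varepsilon\min\{1,R_n^{p-1}\}.
\end{equation}

Put $t_1=t_1'=4$, $t_{n+1}=t_n+D_n$, $t_n'=t_n+\theta_nD_{n-1}$ for $n\ge2$, and $t_\infty=\lim t_n\le9$. Then $D_n/3\le t_{n+1}-t_n'\le4D_n$ and $t_n'\ge3$. Define
\[
x_0=0,\quad x_n=(t_n,\xi_n),\quad z_n=(t_n',\zeta_n),\quad x_\infty=(t_\infty,\xi),\quad x^*=(t_\infty+1,\xi^*),
\]
and let $K$ be the segment $[x_\infty,x^*]$. Both $J$ and $\Delta$ split over the two factors of $E_1$. By (b),
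\begin{equation}\label{path}
\ip{Jx_n}{x_m-x_n}\ge3(t_m-t_n),\qquad m\ge n\ge1 .
\end{equation}
By (c), $H_n:=\ip{Jx_{n+1}}{x_{n+1}-z_n}$ satisfies $0<H_n\le4\cdot9^{p-1}(D_n+\omega_n)$. Since $\ip{Jx_{n+1}}{x^*-x_\infty}\ge4-2>0$, \eqref{path} gives
\begin{equation}\label{room}
\ip{Jx_{n+1}}{u-z_n}\ge H_n+3R_n,\qquad u\in K .
\end{equation}

Consider the continuous functions $\psi_n(\lambda)=\Delta(J^{-1}(Jz_n+\lambda Jx_{n+1}),z_n)/\lambda$. There are $c_0,L_0>0$, depending only on $p$ and $C_q$, with $c_0\lambda\le\psi_n(\lambda)\le L_0\lambda^{q-1}$ for $0<\lambda\le1$. The upper bound follows from \eqref{power}. The lower bound follows from Taylor's formula in the first coordinate, since $t_n',t_{n+1}\in[3,9]$. By \eqref{tail} and the choice of $\varepsilon$, we have $H_n\le c_0\beta$. So there is $\lambda_n\in(0,1]$ with $\psi_n(\beta_n\lambda_n)=H_n$. It satisfies $\lambda_n\le H_n/(c_0\beta)$, and \eqref{tail} gives $\psi_n(\lambda_n)\le R_n$, because $(p-1)(q-1)=1$.

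Put $T_0z_n=J^{-1}(Jz_n+\lambda_nJx_{n+1})$ and $T_0x_\infty=x_\infty$. The $z_n$ are distinct and lie outside $K$, and both $z_n$ and $T_0z_n$ tend to $x_\infty$. By \eqref{cut} and \eqref{room}, $\Delta(T_0z_n,u)<\Delta(z_n,u)$ for $u\in K$. Lemma \ref{ext} provides $T$ with $F(T)=K$. Then $x^*\in\Gamma$ and $x_\infty\notin\Gamma$.

Suppose that the algorithm has generated $x_1,\dots,x_n$. It then computes $w_n=(t_n',\eta_n)$ and the point $z_n$ above, and $Jy_n=Jz_n+\beta_n\lambda_nJx_{n+1}$. By \eqref{cut}, the constraint $\Delta(y_n,u)\le\Delta(z_n,u)$ is exactly $\ip{Jx_{n+1}}{u-x_{n+1}}\ge0$, and it implies $\|u\|\ge\|x_{n+1}\|$. By (a) and \eqref{path}, $x_{n+1}$ satisfies all the constraints defining $C_{n+1}$. Hence $x_{n+1}=\Pi_{C_{n+1}}0$, and the algorithm converges to $x_\infty$.
\end{proof}

\begin{example}[Proof of Theorem \ref{sharp}(II) for $s<p$]\label{expower}
Let $\sum\gamma_n^\sigma<\infty$. Put $p_0=\min\{p,rs\}$ and $a_n=(\gamma_n/\sup_k\gamma_k)^{1/(s(r-1))}$, so that $\sum a_n^{p_0}<\infty$. Since $\max\{r,s\}\le p_0\le p$, the spaces $X=\ell_{p_0}\oplus_r\R$ and $E_2=\ell_{p_0}\oplus_s\R$ have the required geometry. Let $e_0,e_1,\dots$ be the unit vectors, and let $P$ delete the coordinate of $e_0$. Define
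\[
A_0(u,v)=\varepsilon(Pu,v),\qquad S\equiv(0,\varepsilon),\qquad \xi_n=\big((1-a_n^{p_0})^{1/p_0}e_0+a_ne_n,\,0\big).
\]
Here $\xi^*=(0,1)$, $\xi=(e_0,0)$ and $\|\xi_n\|=1$. With $\theta_n\equiv0$, we find
\[
J\zeta_n=J\xi_n-\mu_n(a_n^{s-1}e_n^*,-1),\qquad \mu_n=\varepsilon^p\gamma_n(1+a_n^s)^{p/s-1}.
\]
For small $\varepsilon$, we have $\mu_n\le a_n^{s(r-1)}\le a_n^{p_0-s}$. The coefficient of $e_n^*$ in $J\zeta_n$ is $a_n^{p_0-1}(1-\mu_na_n^{s-p_0})$, and its power $p_0'$ is at most $a_n^{p_0}-\mu_na_n^s$. Since $r'\ge p_0'$,
\[
\|J\zeta_n\|^{r'}\le1-\mu_na_n^s+\mu_n^{r'}\le1 .
\]
So $\|\zeta_n\|\le1$, which gives (c). It also gives (a), because $\ip{J\zeta_n-J\xi_n}{\xi_m}=0$ for $m>n$. Finally, $\ip{J\xi_n}{\xi_n-\xi_m}\le\max\{a_n^{p_0},a_m^{p_0}\}$, so (b) holds with $\delta_n=a_n^{p_0}+a_{n+1}^{p_0}$. Lemma \ref{steer} applies.
\end{example}

\begin{example}[Proof of Theorem \ref{sharp}(II) for $s=p=2$]
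Let $\{\gamma_n\}$ be nonincreasing with $\sum\gamma_n^{r'-1}/\log(n+1)<\infty$. We use a Fourier series of the kind that shows the failure of Young's estimate at the critical exponent \cite{Young}. In complex $\ell_2$, regarded as a real Hilbert space, consider the unit vectors $\varphi(t)=\frac{\sqrt6}{\pi}(e^{ikt}/k)_{k\ge1}$. For $0<h\le1$,
\begin{equation}\label{helix}
\begin{aligned}
\ip{\varphi(t)}{\varphi(t+h)}&=\frac6{\pi^2}\sum_k\frac{\cos kh}{k^2}=1-\frac{3h}{\pi}+\frac{3h^2}{2\pi^2}\ge1-h,\\
\ip{i\varphi(t)}{\varphi(t+h)}&=\frac6{\pi^2}\sum_k\frac{\sin kh}{k^2}=-\frac6{\pi^2}\int_0^h\log\Big(2\sin\frac v2\Big)dv\ge\frac6{\pi^2}\,h\log\frac eh .
\end{aligned}
\end{equation}
For $j\ge1$, put
\[
I_j=\{n:4^{-j}<\gamma_n/\gamma_1\le4^{1-j}\},\qquad b_j=4^{-j(r'-1)},\qquad \rho_j=2^jb_j/j\le2^{-j}.
\]
Cut each finite interval $I_j$ into consecutive blocks of length $2^j$, the last one possibly shorter. Let $Y$ be the Hilbert sum of copies of complex $\ell_2$, one for each block. If $n$ is the $k$th index of a block in $I_j$, let $u_n=\sqrt{\rho_j}\,\varphi(k2^{-j})$ in the corresponding copy. For $n\in I_j$ and $m>n$,
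\begin{equation}\label{gain}
\rho_j-\ip{u_n-iu_n}{u_m}\ge b_j/3 .
\end{equation}
Indeed, the left-hand side equals $\rho_j$ if $n$ and $m$ lie in different blocks. Otherwise it is at least $\frac{6}{\pi^2}\rho_j2^{-j}j\log2$, by \eqref{helix}.

Let $X=(\R\oplus_2Y)\oplus_r\R$ and $E_2=Y\oplus_2\R$. Define
\[
A_0(t,u,v)=\varepsilon(u,v),\qquad S(u,v)=\Big(\frac{u+iu}{2},\varepsilon\Big),\qquad \xi_n=\big(\sqrt{1-\rho_j},u_n,0\big)\quad(n\in I_j).
\]
The mapping $S$ is firmly nonexpansive, since multiplication by $i$ is an isometry. Here $\xi^*=(0,0,1)$, $\xi=(1,0,0)$ and $\|\xi_n\|=1$. With $\theta_n\equiv0$ and $\mu=\varepsilon^2\gamma_n\le1$, we have $J\zeta_n=J\xi_n-\mu\big(0,\frac{u_n-iu_n}{2},-1\big)$. Put $B=1-\mu\rho_j+\mu^2\rho_j/2\in[1/2,1]$. For small $\varepsilon$, independent of $n$,
\[
\|\zeta_n\|^2=(B^{r'/2}+\mu^{r'})^{2/r'}\le B+2^{r'}\mu^{r'}\le1-\mu\rho_j+\mu b_j/3\le1,
\]
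because $\mu\rho_j\le2\gamma_1\varepsilon^2b_j$ and $\mu^{r'-1}\le(4\gamma_1\varepsilon^2)^{r'-1}b_j$. This gives (c). Together with \eqref{gain}, it gives (a):
\[
2\Delta(\zeta_n,\xi_m)-2\Delta(\xi_n,\xi_m)=\|\zeta_n\|^2-1+\mu\ip{u_n-iu_n}{u_m}\le0 .
\]

By \eqref{helix}, $\ip{J\xi_n}{\xi_n-\xi_m}\le(m-n)2^{-j}\rho_j$ within a block. For different blocks this quantity is at most $\rho_j$, since $\{\rho_j\}$ decreases. So (b) holds with $\delta_n=\rho_j$ at the last index of each block in $I_j$, and $\delta_n=2^{-j}\rho_j$ at the other indices. There are at most $1+2^{-j}|I_j|$ blocks in $I_j$, and therefore
\[
\sum\delta_n\le2\sum_j\rho_j+2\sum_j|I_j|\,b_j/j .
\]
For $n\in I_j$, we have $b_j\le(\gamma_n/\gamma_1)^{r'-1}$. By monotonicity, $n\gamma_n^{r'-1}/\log(n+1)$ is bounded, so $\log(n+1)\le Lj$ for a constant $L$. Hence the last sum is at most a constant multiple of $\sum\gamma_n^{r'-1}/\log(n+1)$, and Lemma \ref{steer} applies.
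\end{example}

\begin{example}[Proof of Theorem \ref{sharp}(III)]
If $p>r$, apply Example \ref{expower} with $s=\min\{2,p/r\}$, for which $s<p$ and $\sigma=r'$. It remains to treat $p=r=2$ and $\sum\gamma_n^2<\infty$. Let $X=E_2=\R$, $A_0u=\varepsilon u$, $S\equiv-\varepsilon$ and $\xi^*=-1$. Choose rationally independent numbers $a_n\in[\gamma_n+\gamma_{n+1},2(\gamma_n+\gamma_{n+1})]$, and put
\[
(\xi_n,\theta_n)=
\begin{cases}
(a_1,0),&n=1,\\
(-a_n,-2),&n\text{ even},\\
(0,1/2),&n\ge3\text{ odd}.
\end{cases}
\]
Then $\xi=0$, $\eta_1=a_1$, $\eta_2=2a_1+a_2$, $\eta_n=a_n$ for even $n\ge4$, and $\eta_n=a_{n-1}/2$ for odd $n\ge3$. The $\eta_n$ are distinct and bounded, and $\eta_n\ge\gamma_n/2$. For small $\varepsilon$ outside a countable set, the numbers $\zeta_n=\eta_n-\varepsilon^2\gamma_n(1+\eta_n)$ are distinct and satisfy $\xi_m\le0\le\zeta_n\le\eta_n$ for $m>n$. This gives (a) and (c). Condition (b) holds with $\delta_n=\xi_n^2$ for $n\ge2$ and $\delta_1$ large. By Lemma \ref{steer}, the algorithm fails in the Euclidean plane. This completes the proof of Theorem \ref{sharp}.
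\end{example}

\end{document}
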